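# Active Classification with Few Rounds of Threshold Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontonis, Ma and Tzamos showed that threshold statistical queries (TSQs) can label a noisy pool of examples with only $\mathrm{poly}(d,\log(1/\epsilon))$ questions. Their algorithms interact with the labeler many times. We study how many queries are needed when the interaction is limited to $r$ rounds.

For every class of VC dimension $d$ and every constant $\alpha>0$, a computationally inefficient learner reaches error $(1+\alpha)\mathrm{opt}+\epsilon$ with $O(d\,\epsilon^{-1/(2r)}\log(1/\epsilon))$ TSQs per round. Our main result is a lower bound with the same exponent. For halfspaces in dimension $d\ge\log^C(1/\epsilon)$, where $C$ is an absolute constant, there is an explicit pool on which every learner needs $(d/\sqrt\epsilon)^{1/r}/\mathrm{polylog}(d/\epsilon)$ TSQs per round. This holds without noise, and for error $\eta+\epsilon$ under random classification noise of any fixed rate $\eta<1/2$. In this range of $d$, the upper bound is tight up to polylogarithmic factors when $r=1$, and for every $r$ when $d$ is polylogarithmic. In particular, $\mathrm{poly}(d,\log(1/\epsilon))$ query complexity requires $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds.

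The proof extends Peres's square-root noise sensitivity bound, up to polylogarithmic factors, to arbitrary weighted votes of $N$ explicit halfspaces in only $\mathrm{polylog}(N)$ dimensions.

## 1 Introduction

In pool-based active learning, a learner sees a pool $S$ of $n$ examples and tries to recover their hidden labels by asking few questions. If each question asks for one label, then $\Omega(1/\epsilon)$ questions can be necessary to reach error $\epsilon$, even for noiseless halfspaces in the plane [8]. Richer questions avoid this obstacle [1, 18].

**Active Learning with Threshold Statistical Queries** Kontonis, Ma and Tzamos [17] proposed a query language that remains useful when the labels are noisy.

**Definition 1.1** (TSQ [17])**.** *Let $f$ be the hidden $\pm1$ labeling of a multiset $S$. A threshold statistical query consists of a real function $\phi$ and a number $\tau$. The labeler reports whether $\sum_{x\in S}\phi(x,f(x))\ge\tau$.*

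They proved that $\tilde O(d^3\log^3(1/\epsilon))$ TSQs learn halfspaces under Massart noise in polynomial time. They also proved that $\tilde O(d\log(1/\epsilon))$ TSQs reach error $O(\mathrm{opt})+\epsilon$ for every class of VC dimension $d$.

Both algorithms repeatedly wait for answers before choosing their next questions. No information-theoretic obstacle forces this. With unrestricted yes/no questions, a learner could request, all at once, the $O(d\log(1/\epsilon))$ bits that name the best hypothesis in an $\epsilon$-cover. TSQs may have arbitrary real weights, are answered exactly, and can be tailored to the pool, so one might hope that they can do the same.

*How much interaction do threshold statistical queries need in order to give exponential savings?*

### 1.1 Learning Model and Our Contribution

**Definition 1.2** (Learning in Rounds)**.** *For integers $r,q\ge1$, an $(r,q)$-learner is a randomized algorithm that sees $S$, submits $r$ batches of at most $q$ TSQs each, and outputs a classifier $\hat f$. Each batch may depend on the answers to earlier batches. The running time is unrestricted.*

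We write $\mathrm{err}(\hat f)$ for the fraction of $S$ on which $\hat f$ and $f$ differ, and $\mathrm{opt}=\min_{h\in\mathcal H}\mathrm{err}(h)$. Under *Massart noise* of rate $\eta<1/2$, the labeling $f$ is obtained from some $h^*\in\mathcal H$ by flipping each label independently with an unknown probability that is at most $\eta$. Under *random classification noise* (RCN), all these probabilities equal $\eta$. The labels are generated once, and the learner knows $\eta$. A halfspace is a function $h_w(x)=\mathrm{sign}(w\cdot x)$, with $\mathrm{sign}(0)=1$.

Our first result is an algorithm for any number of rounds.

**Theorem 1.3.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $\epsilon\in(0,1/2]$, and let $r\ge1$. There are $(r,q)$-learners, not computationally efficient, with the following guarantees, each holding with probability at least $0.9$.*

1. *For $\alpha\in(0,1]$ and $q=O(\alpha^{-3}d\,\epsilon^{-1/(2r)}\log(1/\epsilon))$, the error is at most $(1+\alpha)\mathrm{opt}+\epsilon$ on every pool and every labeling.*
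2. *For fixed $\eta<1/2$ and $q=O_\eta(d\,\epsilon^{-1/(2r)}\log(1/\epsilon))$, the error under Massart noise is at most $\eta+\epsilon$ on every pool of size $n\ge\epsilon^{-C_0d}$, where $C_0$ is an absolute constant.*

Thus a single batch of TSQs has a quadratically better dependence on $\epsilon$ than fully adaptive label queries. Our main result shows that the exponent $1/(2r)$ cannot be improved, even for halfspaces without noise.

**Theorem 1.4.** *There is an absolute constant $C$ such that the following holds for every fixed $\eta\in[0,1/2)$ and all sufficiently small $\epsilon$. For every $d\ge\log^C(1/\epsilon)$ and $n\ge(d/\epsilon)^3$, there is an explicit multiset $S$ of $n$ points in $\mathbb R^d$ with the following property. Suppose that, for every target halfspace under RCN of rate $\eta$, an $(r,q)$-learner has error at most $\eta+\epsilon$ on $S$ with probability at least $2/3$. Then*

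$$q\ \ge\ \frac{(d/\sqrt\epsilon)^{1/r}}{\log^C(d/\epsilon)}.$$

The learner need not output a halfspace. The bound applies to Massart noise, which includes RCN. Taking $\eta=0$, it also applies to every guarantee of the form $O(\mathrm{opt})+\epsilon$.

For that guarantee, and for $d\ge\log^C(1/\epsilon)$, the two theorems determine the one-round complexity of halfspaces to be $d/\sqrt\epsilon$, up to polylogarithmic factors. When $d$ is also polylogarithmic, they determine the $r$-round complexity to be $\epsilon^{-1/(2r)}$, up to polylogarithmic factors that do not depend on $r$. Solving for $r$ gives the following.

**Corollary 1.5.** *Consider halfspaces with $\log^C(1/\epsilon)\le d\le\mathrm{polylog}(1/\epsilon)$. To reach error $2\,\mathrm{opt}+\epsilon$ on every pool with $\mathrm{polylog}(1/\epsilon)$ TSQs, $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds are necessary and sufficient. The lower bound also holds for error $\eta+\epsilon$ under RCN or Massart noise of any fixed rate, at every pool size $n\ge(d/\epsilon)^3$.*

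So neither positive result of [17] can be obtained with $o(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds.

Three cases remain open: fixed dimension, the exact dependence on large $d$ when $r\ge2$, and a matching upper bound for Massart noise on pools of polynomial size. The constant $C$ is large, and we have not optimized it.

### 1.2 Related Works

**Lower Bounds for Enriched Queries** The counting bound for binary queries [19] is the logarithm of a packing number, so it is at most $O(d\log(1/\epsilon))$ and does not depend on the number of rounds. The $\tilde\Omega(1/\epsilon)$ bound of [17] concerns error $\mathrm{opt}+\epsilon$ under adversarial noise, and is proved by a two-party simulation. Such a simulation cannot prove Theorem 1.4, because in the noiseless case each party can describe all its labels in one message of $O(d\log n)$ bits. The lower bounds for non-adaptive statistical queries in [6, 7] use inexact answers and an unknown marginal distribution. In our model the answers are exact and the pool is known. We know of no earlier lower bound on rounds for TSQs.

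**One-Bit Compressed Sensing** Theorem 1.3 adapts two known ideas. Randomly shifted hyperplanes estimate Euclidean distances (see Dirksen and Mendelson [10]), and Baraniuk et al. [2] recenter the thresholds after each batch. We add a stopping rule for an unknown noise level and an analysis for Massart noise.

**Noise Sensitivity of Threshold Functions** Peres [20] proved that flipping each of a set of independent uniform bits with probability $\psi$ changes any weighted vote with probability $O(\sqrt\psi)$. This theorem and the Littlewood–Offord lemma have been applied to threshold circuits with few gates or wires [5, 16]. The circuits that arise here have superpolynomially many gates. We borrow from Kane [15] the idea of counting sign changes along a Gaussian rotation. Our anti-concentration proof follows the Fourier method of Esseen [11] and Halász [13]. Amplifying weak Fourier decay across hash buckets appears in Gopalan, Kane and Meka [12].

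## 2 Learning in Few Rounds

This section describes the algorithm behind Theorem 1.3. The proofs are in Appendix A.

View labelings as vectors with inner product $\langle f,f'\rangle=\frac1n\sum_{x\in S}f(x)f'(x)$. Two labelings that differ on an $\epsilon$ fraction of $S$ are at distance $2\sqrt\epsilon$, and TSQs are linear tests. So the learner has to shrink a Euclidean radius from $1$ to about $\sqrt\epsilon$. It does so by a factor of about $\epsilon^{1/(2r)}$ per round.

### 2.1 A Nearest Neighbor Oracle

**Lemma 2.1.** *Let $\mathcal C$ be a known finite subset of the unit ball of a Euclidean space $V$, and let $v$ be an unknown point of that ball. Let $\alpha,\Delta\in(0,1]$. With $q=O(\alpha^{-3}\Delta^{-1/(2r)}\log(2r|\mathcal C|))$ and with probability at least $0.95$, Algorithm 1 returns $\hat c\in\mathcal C$ such that*

$$\|\hat c-v\|^2\le(1+\alpha)\min_{c\in\mathcal C}\|c-v\|^2+\Delta.$$

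**Algorithm 1** BATCHED NEAREST NEIGHBOR

Set $c_0=0$, $\zeta=\alpha/10$ and $\rho_t=\Delta^{t/(2r)}$. For $t=1,\dots,r$:

1. Put $B=6\rho_{t-1}/\zeta$. Draw $q$ independent pairs $(g,\tau)$, with $g$ standard Gaussian in $V$ and $\tau$ uniform in $[-B,B]$.
2. For each pair, ask whether $\langle g,v-c_{t-1}\rangle\ge\tau$.
3. For each $c\in\mathcal C$ with $\|c-c_{t-1}\|\le2\rho_{t-1}$, let $\hat D(c)$ be $B\sqrt{2\pi}$ times the fraction of answers that would change if $v$ were replaced by $c$.
4. Let $c_t$ minimize $\hat D$. If $\hat D(c_t)>\rho_t/2$ or $t=r$, return $c_t$.

### 2.2 From Nearest Neighbors to Learning

Let $V$ be the span of a cover of $\mathcal H$, and let $v$ be the projection of $f$ onto $V$. For adversarial noise, we take $\mathcal C$ to be the cover. For Massart noise, we scale the cover by $1-2\eta$. On a large pool, the projection removes almost all of the random noise. If the true noise rates are below $\eta$, then $v$ may be far from $\mathcal C$. In that case the target has error below $\eta$, and this slack pays for the factor $1+\alpha$.

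## 3 A Lower Bound for Halfspaces

This section outlines the proof of Theorem 1.4. The full proof is in Appendix B.

We want a pool on which a random rotation of the target by angle $\psi$ changes the answer to any TSQ with probability at most about $\sqrt\psi$. Peres's theorem gives this for $d$ orthogonal points, but such a pool can be labeled with $d$ queries. We need the same behavior from a pool that is much larger than its dimension, whose labels are therefore highly dependent. We build one from graphs of polynomials, a standard source of nearly orthogonal vectors [9].

**Definition 3.1** (The Hard Pool)**.** *Let $N$ be large, let $m\ge1$, and put $\ell=\lceil\ln N\rceil$. Choose primes $R\in[\ell^{36},2\ell^{36}]$ and $P\in[R^3,2R^3]$. For $0\le i<N$, let $p_i$ be the polynomial of degree less than $\ell$ whose coefficients are the ternary digits of $i$. For $Q\in\{R,P\}$, let $\Gamma_i^Q\in\mathbb R^{Q^2}$ be $Q^{-1/2}$ times the indicator of the graph of $p_i$ over $\mathbb F_Q$. With $e_*,e_0,\dots,e_{m-1}$ the standard basis of $\mathbb R^{m+1}$, define the unit vectors*

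$$v_i=\Gamma_i^P\otimes\frac{e_*+e_{i\bmod m}}{\sqrt2},\qquad x_i=\Gamma_i^R\otimes v_i\in\mathbb R^{(RP)^2(m+1)}.$$

The parameter $m$ is used only to obtain the dependence on $d$. Let $\chi(z)=\mathbf 1(z\ge0)$. As a function of the target's normal vector, possibly shifted and rescaled, the answer to a TSQ on noiseless labels has the form $\chi(F(g))$, where

$$F(g)=\sum_i\phi_i\,\chi(\theta_i+x_i\cdot g)-\tau.\tag{1}$$

**Theorem 3.2** (Noise Sensitivity)**.** *Let $N$ be sufficiently large, and let $g,g'$ be independent standard Gaussian vectors. For all real $\phi_i,\theta_i,\tau$ and every $\psi\in[1/N,1]$,*

$$\Pr\big[\chi(F(g))\ne\chi(F(g\cos\psi+g'\sin\psi))\big]\le P^2\sqrt\psi .$$

Here $P^2=\mathrm{polylog}(N)$. Some condition on the points is necessary: parallel halfspaces with alternating weights can have constant sensitivity at $\psi=1/N$.

The proof measures the number of terms that matter at scale $a>0$ by

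$$W(a)=\sum_iA(\theta_i)\min\{1,\phi_i^2/a^2\},\qquad A(\theta)=\exp\big(-\min\{\theta^2,\ell^2\}/2\big).$$

Its first step is a Littlewood–Offord inequality for the dependent terms of (1).

**Lemma 3.3** (Anti-Concentration)**.** *Let $W(a)>0$, and let $B$ be an event determined by $x_{i_0}\cdot g$ for a single index $i_0$. Then*

$$\Pr[B\text{ and }|F(g)|\le a]\le\frac{P}{\sqrt{W(a)}}\Pr[B]+N^{-\omega(1)}.$$

A direct moment calculation is obstructed by a smooth component of $F$, which can be large and heavy-tailed. We cancel this component by combining shifted copies of $F$ with small integer coefficients. Since the coefficients are integers, the cancellation is valid modulo $2\pi$, and it gives a weak bound on the characteristic function. The factor $\Gamma_i^R$ splits the pool into conditionally independent buckets, across which the weak bounds multiply.

The second step counts sign changes of $F$ at $J$ equally spaced times along a rotation. Up to polylogarithmic factors, there are $W(a)$ opportunities for an excursion of height about $a$, and each occurs near zero with probability $W(a)^{-1/2}$. The smooth component is close to a polynomial of degree less than $\ell$, so it adds few excursions. Summing over scales gives about $\sqrt J$ sign changes.

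Finally, we draw the target as $w=g_0+\sigma_1g_1+\dots+\sigma_rg_r$ with rapidly decreasing $\sigma_t$. By Theorem 3.2, the answers in round $t$ are essentially determined by $g_0,\dots,g_{t-1}$. The learner therefore finishes knowing too little about $g_r$, and it mislabels an $\Omega(\sigma_r)$ fraction of the pool.

# Supplementary Material

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.1

Write $D(c)=\|c-v\|$, and let $c^*$ minimize $D$ over $\mathcal C$. We maintain the invariant $D(c_{t-1})\le\rho_{t-1}$ at the start of round $t$. It implies that $c^*$ is a candidate in Step 3. This is clear for $t=1$, and for $t>1$ it follows from $D(c^*)\le D(c_{t-1})$.

Fix a candidate $c$, and put $X=\langle g,v-c_{t-1}\rangle$ and $X'=\langle g,c-c_{t-1}\rangle$. The two answers differ with probability $\mathbf E|\bar X-\bar X'|/(2B)$, where the bar denotes clipping to $[-B,B]$. We have $\mathbf E|X-X'|=\sqrt{2/\pi}\,D(c)$. By the Cauchy–Schwarz and Chebyshev inequalities, clipping reduces this expectation by at most

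$$D(c)\sqrt{\Pr[\max\{|X|,|X'|\}>B]}\le D(c)\sqrt5\,\zeta/6.$$

Hence $(1-\zeta/2)D(c)\le\mathbf E\hat D(c)\le D(c)$. Bernstein's inequality gives

$$|\hat D(c)-D(c)|\le\zeta\max\{D(c),\rho_t/4\}$$

except with probability $2\exp(-\Omega(\zeta^2q\rho_t/B))$. By the choice of $q$, with probability $0.95$ this holds for all candidates in all rounds.

If $\hat D(c_t)>\rho_t/2$, then every candidate has $D(c)\ge\rho_t/4$, so all estimates have relative error at most $\zeta$. Then

$$D(c_t)^2\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2D(c^*)^2\le(1+\alpha)D(c^*)^2.$$

Otherwise $D(c_t)\le\rho_t$. This preserves the invariant, and for $t=r$ it gives $D(c_r)^2\le\Delta$. □

### A.2 Proof of Theorem 1.3

We may assume $r\le\lceil\log(1/\epsilon)\rceil$, since further rounds change the bound only by a constant factor. Put $\gamma=\epsilon/10$. By [14], there is $\mathcal H_0\subseteq\mathcal H$ of size $\epsilon^{-O(d)}$ such that every $h\in\mathcal H$ differs from some member of $\mathcal H_0$ on at most a $\gamma$ fraction of $S$.

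Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(\mathcal H_0)$, and let $v=\Pi f$. For $g\in V$ we have $\langle g,v\rangle=\langle g,f\rangle$, so every test in Algorithm 1 is a TSQ.

*Part 1.* Apply Lemma 2.1 with $\mathcal C=\mathcal H_0$ and $\Delta=\epsilon$. For $h\in\mathcal H_0$, we have $4\,\mathrm{err}(h)=\|h-v\|^2+\|v-f\|^2$. The output therefore has error at most $(1+\alpha)(\mathrm{opt}+\gamma)+\epsilon/4\le(1+\alpha)\mathrm{opt}+\epsilon$.

*Part 2.* Put $\beta=1-2\eta$. Then $\mathbf Ef(x)=(\beta+s_x)h^*(x)$ for some $s_x\in[0,1]$. If $s$ is the average of the $s_x$, then $\|\mathbf Ef-\beta h^*\|^2\le s$.

By independence, $\mathbf E\|\Pi(f-\mathbf Ef)\|^2\le|\mathcal H_0|/n$ and $\mathrm{Var}\langle f,h^*\rangle\le1/n$. For large enough $C_0$, with probability $0.95$ we therefore have

$$\|\Pi(f-\mathbf Ef)\|^2\le\gamma,\qquad\langle f,h^*\rangle\ge\beta+s-\gamma.$$

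Let $h_0\in\mathcal H_0$ be closest to $h^*$, so that $\|h_0-h^*\|^2\le4\gamma$. Then $\langle f,h_0\rangle\ge\beta+s-3\gamma$ and $\|v-\beta h_0\|^2\le3(s+5\gamma)$.

Apply Lemma 2.1 with $\mathcal C=\beta\mathcal H_0$, $\alpha=2\beta/3$ and $\Delta=2\beta\gamma$. Its output $\beta\hat h$ satisfies

$$2\beta\langle f,h_0-\hat h\rangle=\|v-\beta\hat h\|^2-\|v-\beta h_0\|^2\le2\beta(s+6\gamma).$$

Hence $\langle f,\hat h\rangle\ge\beta-9\gamma$, and $\mathrm{err}(\hat h)=(1-\langle f,\hat h\rangle)/2\le\eta+\epsilon$. □

## B Omitted Proofs in Section 3

Throughout, $N$ is sufficiently large. We write $\mathrm{negl}$ for a quantity of size $N^{-\omega(1)}$, uniformly in all other parameters.

Put $\mu=\ell/P$. Distinct polynomials $p_i$ agree at fewer than $\ell$ points of either field. So for $i\ne j$, both $v_i\cdot v_j$ and $x_i\cdot x_j$ lie in $[0,\mu]$. The vector $b=\sqrt{2/P}\,\mathbf 1\otimes e_*$ has norm $\sqrt{2P}$ and satisfies $b\cdot v_i=1$ for every $i$.

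The function $\ln A$ is $\ell$-Lipschitz, and $0\le A(\theta)-e^{-\theta^2/2}\le\mathrm{negl}$. Hence the density $\varphi$ of $\mathcal N(\theta,s^2)$ satisfies

$$\varphi(z)\le A(\theta)e^{\ell|z|}\qquad\text{if }s^2\in[1/2,1],\tag{2}$$

$$\varphi(z)\ge A(\theta)/7-\mathrm{negl}\qquad\text{if }s=1\text{ and }|z|\le1/\ell.\tag{3}$$

We use two standard results.

- **Esseen's inequality** [11]. For a real random variable $X$ and $a>0$, we have $\sup_z\Pr[|X-z|\le a]=O\big(a\int_{-1/a}^{1/a}|\mathbf Ee^{\mathrm itX}|\,dt\big)$.
- **Gaussian concentration** [4, Theorems 5.5 and 5.6]. If $\Phi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbf Ee^{\Phi-\mathbf E\Phi}\le e^{L^2/2}$ and $\Pr[\Phi<\mathbf E\Phi-1]\le e^{-1/(2L^2)}$.

### B.1 Sums of Oscillating Functions

Call $\rho:\mathbb R\to[-\pi,\pi]$ *oscillating* if $|\mathbf E\rho(Z)|\le e^{-\ell^3}$ for every Gaussian $Z$ with variance in $[1/2,1]$ and arbitrary mean.

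**Lemma B.1.** *Let $G_i$ be at most $N$ jointly Gaussian standard normal variables with pairwise correlations in $[0,\mu]$. Let the functions $\rho_i$ be oscillating, and suppose $\sigma^2:=\sum_i\mathbf E\rho_i(G_i)^2\le1$. Then $H=\sum_i\rho_i(G_i)$ satisfies*

$$\mathbf EH^2\ge\sigma^2-\mathrm{negl},\qquad\mathbf EH^4\le\pi^2\sigma^2+24\sigma^4+\mathrm{negl},\qquad\Pr[|H|>\ell^3]=\mathrm{negl}.$$

*Proof.* Expand $H^p$ for $p\le2\ell$. The covariance matrix of any $p$ or fewer of the $G_i$ has eigenvalues in $[1-\delta,1+\delta]$, where $\delta=2\ell\mu$. In particular, each of these variables has conditional variance in $[1/2,1]$ given the others. So the monomials in which some index occurs exactly once contribute at most $(\pi N)^pe^{-\ell^3}=\mathrm{negl}$ in absolute value. This proves the first claim.

The joint density of at most $p$ of the $G_i$ is at most $(\frac{1+\delta}{1-\delta})^{\ell}\le2$ times that of independent $\mathcal N(0,1+\delta)$ variables. On $[-\ell,\ell]$, the $\mathcal N(0,1+\delta)$ density is at most twice the standard one, and its mass outside that interval is negligible.

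Group the remaining monomials by the partition of the $p$ positions into classes of equal indices. A partition with $k$ classes, all of size at least two, contributes at most $2\pi^{p-2k}(2\sigma^2+\mathrm{negl})^k$.

For $p=4$, the three pairings contribute at most $24\sigma^4+\mathrm{negl}$, and the single class contributes $\sum_i\mathbf E\rho_i(G_i)^4\le\pi^2\sigma^2$. For $p=2\ell$, there are at most $p^p$ partitions, so $\mathbf EH^p\le3(\pi p)^p$. Markov's inequality gives $\Pr[|H|>\ell^3]\le3(2\pi/\ell^2)^{2\ell}=\mathrm{negl}$. □

### B.2 Proof of Lemma 3.3

We first prove the weak bound on the characteristic function.

**Lemma B.2.** *Let $Y(g)=\sum_it_i\,\chi(\theta_i+v_i\cdot g)$ with $t_i\in[-\pi,\pi]$ and $\theta_i\in\mathbb R$. Put $\mathcal E=\sum_iA(\theta_i)t_i^2$. For standard Gaussian $g$,*

$$|\mathbf Ee^{\mathrm iY(g)}|\le1-\ell^{-15}\min\{1,\mathcal E/P\}+\mathrm{negl}.$$

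*Proof.* Put $k=\ell^3$ and $K=\ell^7$. We use the pigeonhole argument of Bloch and Pólya [3]. The power sums of orders $0,\dots,k-1$ of a subset of $\{0,\dots,K-1\}$ take at most $(K^k+1)^k<2^K$ joint values. Subtracting the indicators of two subsets with the same sums gives $c_0,\dots,c_{K-1}\in\{0,\pm1\}$, not all zero, such that $\sum_jc_jp(j)=0$ for every polynomial $p$ of degree less than $k$.

For $0<s\le1/P$, let $\rho_s=\sum_jc_j\mathbf 1_{[js,(j+1)s)}$. This function is supported in $[0,1/\ell]$ and is orthogonal to all polynomials of degree less than $k$. A Gaussian density with variance in $[1/2,1]$ is entire and is bounded by $2$ on the strip $|\mathrm{Im}\,z|\le1$. By Cauchy's estimate, it is within $2\ell^{-k}$ of such a polynomial on $[0,1/\ell]$. Hence each function $z\mapsto t_i\rho_s(\theta_i+z)$ is oscillating.

Let $H=\sum_it_i\rho_s(\theta_i+v_i\cdot g)$, and let $\sigma^2(s)$ be the sum of the second moments of its terms. This is continuous in $s$ and tends to $0$ as $s\to0$. By (3), $\sigma^2(1/P)\ge\mathcal E/(7P)-\mathrm{negl}$. Choose $s$ so that $\sigma^2=\sigma^2(s)=\min\{1/100,\sigma^2(1/P)\}$. Lemma B.1 gives

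$$\mathbf E(1-\cos H)\ge\frac{\mathbf EH^2}2-\frac{\mathbf EH^4}{24}\ge\sigma^2\Big(\frac12-\frac{\pi^2}{24}-\sigma^2\Big)-\mathrm{negl}\ge\frac{\sigma^2}{20}-\mathrm{negl}.\tag{4}$$

Put $Y_j=Y(g-jsb)$ and $\omega=\mathbf Ee^{\mathrm iY(g)}$. Since $b\cdot v_i=1$, we have $H=\sum_jc_j(Y_j-Y_{j+1})$. Since $c_j\in\{0,\pm1\}$,

$$|1-e^{\mathrm iH}|\le\sum_{j<K}|e^{\mathrm iY_j}-e^{\mathrm iY_{j+1}}|\le2\sum_{j\le K}|e^{\mathrm iY_j}-\omega|.$$

Each shift $jsb$ has norm at most $1/\ell$. So the law of $g-jsb$ has density at most $e^2$ relative to that of $g$, outside a set to which it gives negligible mass. It follows that $\mathbf E|e^{\mathrm iY_j}-\omega|^2\le e^2(1-|\omega|^2)+\mathrm{negl}$, and therefore

$$2\,\mathbf E(1-\cos H)=\mathbf E|1-e^{\mathrm iH}|^2\le O(K^2)(1-|\omega|)+\mathrm{negl}.$$

Combining this with (4) and $K^2=\ell^{14}$ proves the lemma. □

*Proof of Lemma 3.3.* Write $W=W(a)$ and $\nu_i=\min\{1,\phi_i^2/a^2\}$. We may assume $W>P^2$, since otherwise the claim is trivial.

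**Step 1: choosing the buckets.** For $c,j\in\mathbb F_R$, let $I_j=\{i:p_i(c)=j\}$ and $W_j=\sum_{i\in I_j}\nu_iA(\theta_i)$. The average over $c$ of $\sum_jW_j^2$ is at most $W+\ell W^2/R\le2\ell W^2/R$. Fix a value of $c$ that satisfies this bound. Then every $W_j$ is at most $W\sqrt{2\ell/R}$.

The buckets with $W_j\ge W/(2R)$ carry at least half of $W$, so there are at least $\sqrt{R/(8\ell)}\ge\ell^{17}+1$ of them. Choose a set $\mathcal J$ of $\ell^{17}$ such buckets, none containing $i_0$.

Split $g$ into independent blocks $g_{c',j}$ according to the first tensor factor of $x_i$. For $i\in I_j$,

$$\chi(\theta_i+x_i\cdot g)=\chi(\theta_i'+v_i\cdot g_{c,j}),\qquad\theta_i'=\sqrt R\,\theta_i+\sum_{c'\ne c}v_i\cdot g_{c',p_i(c')}.$$

We will condition on every block except $g_{c,j}$ for $j\in\mathcal J$. This determines $B$ and all the $\theta_i'$. It leaves $F$ equal to a constant plus a sum of independent variables $F_j$, one for each $j\in\mathcal J$.

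**Step 2: the buckets remain heavy after conditioning.** For $j\in\mathcal J$, let $W_j'=\sum_{i\in I_j}\nu_iA(\theta_i')$. Since $\theta_i'\sim\mathcal N(\sqrt R\theta_i,R-1)$, we have $\mathbf Ee^{-\theta_i'^2/2}=R^{-1/2}e^{-\theta_i^2/2}$. Hence $\mathbf EW_j'\ge W/(3R^{3/2})$.

The gradients of the $\theta_i'$ have squared norm at most $R$ and pairwise inner products in $[0,R\mu]$. Since $|A'|\le\ell A$, almost everywhere

$$\|\nabla W_j'\|^2\le\ell^2R\,(W_j'+\mu W_j'^2)\le\ell^2R\mu\,(W_j'+1/\mu)^2.$$

Thus $\ln(W_j'+1/\mu)$ is $(1/\ell)$-Lipschitz. By Gaussian concentration, $W_j'+1/\mu\ge\mathbf EW_j'/3$ except with negligible probability. Since $1/\mu\le P\le W/R^2$, we obtain $W_j'\ge W/R^2$ for all $j\in\mathcal J$, except with negligible probability. Fix a conditioning with this property.

**Step 3: integrating.** Let $\omega_j(t)$ be the conditional characteristic function of $F_j$. For $i\in I_j$, reduce $t\phi_i$ modulo $2\pi$ to $t_i\in[-\pi,\pi]$, so that $t_i^2\ge1-\cos(t\phi_i)$. Lemma B.2, applied with the biases $\theta_i'$, gives

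$$|\omega_j(t)|^{\ell^{17}}\le2\exp\Big(-\frac1P\sum_{i\in I_j}A(\theta_i')(1-\cos t\phi_i)\Big)+\mathrm{negl}.$$

Put $M=W_j'/P$. Apply Jensen's inequality with weights $\nu_iA(\theta_i')/W_j'$ to the indices with $\phi_i\ne0$. It bounds the exponential by an average of the functions $\exp(-M(1-\cos t\phi_i)/\nu_i)$. Each of these has integral $O(1/(a\sqrt M))$ over $[-1/a,1/a]$:

- If $|\phi_i|\le a$, then $(1-\cos t\phi_i)/\nu_i\ge t^2a^2/3$ on this interval.
- If $|\phi_i|>a$, then $\nu_i=1$. The interval is covered by $O(|\phi_i|/a)$ periods, each contributing $O(1/(|\phi_i|\sqrt M))$.

By the AM–GM inequality, $\prod_{j\in\mathcal J}|\omega_j|$ is at most the average of the $|\omega_j|^{\ell^{17}}$. Esseen's inequality now bounds the conditional probability of $|F|\le a$ by

$$O\big(\sqrt{PR^2/W}\big)+\mathrm{negl}\le P/\sqrt W+\mathrm{negl}.$$

Multiplying by the indicator of $B$ and averaging proves the lemma. □

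### B.3 Proof of Theorem 3.2

The claim is trivial if $\psi>\ell^{-6}$. Otherwise let $J=\lfloor1/(\ell^6\psi)\rfloor$, so that $1\le J\le N$. Call $0,\psi,\dots,J\psi$ the *grid times*. Put

$$g(t)=g\cos t+g'\sin t,\qquad z_i(t)=\theta_i+x_i\cdot g(t),\qquad F(t)=F(g(t)).$$

Except with negligible probability,

$$|x_i\cdot g|+|x_i\cdot g'|\le\ell\quad\text{for all }i.\tag{5}$$

We first show that, over short time intervals, the terms with small weights follow a polynomial.

**Lemma B.3.** *Fix $a>0$ with $W(a)>0$, and let $F_a(t)=\sum_{|\phi_i|\le a}\phi_i\chi(z_i(t))$. Except with negligible probability, there is a real polynomial $T$ of degree less than $\ell$, depending on $g$ and $g'$, such that*

$$|(F_a-T)(t')-(F_a-T)(t)|\le2\ell^3a$$

*for all grid times with $|t'-t|\le1/(\ell^4W(a))$.*

*Proof.* Define

$$\kappa(z)=\frac{\sin(\ell^4z)}{\pi z}\,e^{-\ell^4z^2/2},\qquad U(z)=\int_0^z\kappa .$$

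The function $U$ is odd. On $[0,\infty)$, the arches of $\kappa$ alternate in sign and decrease in area, and the first has area at most $1$. So $0\le U\le1$ there, and $\chi-U$ takes values in $[0,1]$ on all of $\mathbb R$.

The Fourier transform of $\kappa$ is $\hat\kappa(\xi)=\Pr[|\xi+\ell^2G|\le\ell^4]$, where $G$ is standard normal. It is within $2e^{-\ell^4/8}$ of $1$ when $|\xi|\le\ell^4/2$. By Fourier inversion, every Gaussian density $\varphi$ with variance at least $1/4$ satisfies

$$\|\varphi-\varphi*\kappa\|_\infty\le e^{-\ell^3}.\tag{6}$$

*The smooth part.* On the strip $|\mathrm{Im}\,z|\le\ell^{-4}$, we have $|\kappa|\le\ell^4$ and hence $|U|\le2$. Under (5), each $z_i$ maps the complex disc $|t|\le\ell^{-5}/2$ into this strip. Thus $\sum_{|\phi_i|\le a}\phi_iU(z_i(t))$ is analytic and bounded by $2Na$ on the disc. Let $T$ be its Taylor polynomial of degree $\ell-1$. On $[0,\ell^{-6}]$, the approximation error is at most $2Na\sum_{k\ge\ell}(2/\ell)^k\le a$.

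*The remainder.* Fix $t<t'$ as in the statement, and put $h=(t'-t)/2$. The position $\bar g$ and the velocity $\tilde g$ of $g(\cdot)$ at the midpoint are independent standard Gaussian vectors. The values $z_i(t')$ and $z_i(t)$ are

$$\theta_i+(x_i\cdot\bar g)\cos h\pm\delta_i,\qquad\delta_i=(x_i\cdot\tilde g)\sin h.$$

Condition on $\tilde g$. Except with negligible probability, $|\delta_i|\le\ell h\le1/\ell$ for all $i$. Let

$$D_i(y)=(\chi-U)(y+\delta_i)-(\chi-U)(y-\delta_i)\in[-1,1].$$

If $Y$ has density $\varphi$, then $\mathbf ED_i(Y)=\int_{-\delta_i}^{\delta_i}(\varphi-\varphi*\kappa)$. By (6), the function $\rho_i(z)=(\phi_i/a)D_i(\theta_i+z\cos h)$ is oscillating whenever $|\phi_i|\le a$.

Now let $Y\sim\mathcal N(\theta_i,\cos^2h)$. By (2) and the bound $\int|\kappa(y)|e^{\ell|y|}dy=O(\ell^2)$,

$$\mathbf ED_i(Y)^2\le\mathbf E|D_i(Y)|\le\int_{-|\delta_i|}^{|\delta_i|}(\varphi+\varphi*|\kappa|)=O(\ell^3hA(\theta_i)).$$

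The second moments of the variables $\rho_i(x_i\cdot\bar g)$ therefore sum to $O(\ell^3hW(a))\le1$. By Lemma B.1, the increment of $\sum_{|\phi_i|\le a}\phi_i(\chi-U)(z_i(\cdot))$ from $t$ to $t'$ is at most $\ell^3a$ in absolute value, except with negligible probability. Take a union bound over pairs of grid times and add the two Taylor errors. □

*Proof of Theorem 3.2.* All pairs $(g(t),g(t+\psi))$ have the same law. It therefore suffices to show that $\chi(F(t))$ changes $O(\ell^6P\sqrt J)$ times along the grid in expectation. Dividing by $J$ then gives a probability of $O(\ell^9P\sqrt\psi)\le P^2\sqrt\psi$. All counts below are polynomial in $N$, so we omit negligible terms.

Call an index $i$ *near* at time $t$ if $|z_i(t)|\le\ell\psi$. By (2), this has probability at most $A(\theta_i)/J$. Under (5), if $\chi(z_i)$ changes between consecutive grid times, then $i$ is near at both.

The function $W$ is continuous and nonincreasing. It tends to $0$ as $a\to\infty$, and to $W_0=\sum_{\phi_i\ne0}A(\theta_i)$ as $a\to0$. If $W_0\le1$, then counting near indices bounds the expected number of changes by $2$.

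Otherwise, let $k^*\ge0$ be the largest integer with $2^{k^*}<W_0$ and $2^{k^*}\le J$. Choose $a_0>\dots>a_{k^*}>0$ with $W(a_k)=2^k$, and put $a_{-1}=\infty$. Let $\pi_k=P2^{-k/2}$. Apply Lemma 3.3 at each of the $J+1\le2J$ grid times. For $-1\le k\le k^*$ and every $i$, this gives

$$\mathbf E\,\#\{t:|F(t)|\le a_k\}\le2J\pi_k,\tag{7}$$

$$\mathbf E\,\#\{t:|F(t)|\le a_k\text{ and }i\text{ is near at }t\}\le2A(\theta_i)\pi_k.\tag{8}$$

(For $k=-1$ these hold because $\pi_{-1}\ge1$.)

Split the grid into maximal runs on which $\chi(F)$ is constant. An *excursion* is a run other than the first and the last. Its *height* is the maximum of $|F|$ on it. Its *span* is the interval from the preceding grid time to the following one. The number of changes is at most one more than the number of excursions.

Fix $0\le k\le k^*$, and consider the excursions with height in $(a_k,a_{k-1}]$. Put $a=a_k/(2\ell^3)$, so that $1\le W(a)\le4\ell^62^k$. Each such excursion is of at least one of three types.

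1. *Some index with $|\phi_i|>a$ is near at a time of the excursion.* These indices satisfy $\sum_iA(\theta_i)\le W(a)$. By (8), the expected number of such excursions is at most $2W(a)\pi_{k-1}$.

2. *The span is longer than $1/(\ell^4W(a))$.* Then the excursion contains at least $1/(2\psi\ell^4W(a))$ grid times. By (7), the expected number of such excursions is at most $4J\psi\ell^4W(a)\pi_{k-1}\le W(a)\pi_{k-1}$.

3. *Neither of the above holds.* Then the terms with $|\phi_i|>a$ are constant on the grid times of the span. So $F_a$ moves by more than $a_k=2\ell^3a$ in one direction, and then by more than $a_k$ in the other. The polynomial $T$ of Lemma B.3 must move strictly in the same two directions. Hence $T$ is nonconstant, and $T'$ vanishes in the interior of the span. Each point lies in the interior of at most two spans, so there are at most $2\ell$ such excursions.

The expected total for this $k$ is $O(\ell^6P2^{k/2})$. Summing over $k\le k^*$ gives $O(\ell^6P\sqrt J)$.

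It remains to count the excursions of height at most $a_{k^*}$. If $2^{k^*+1}>J$, then (7) bounds their expected number by $O(P\sqrt J)$. Otherwise $W_0\le2^{k^*+1}$. At the first time of each excursion, some index with $\phi_i\ne0$ is near. So (8) gives the bound $2W_0\pi_{k^*}=O(P\sqrt J)$. □

### B.4 Proof of Theorem 1.4

Use Definition 3.1 with $N=\lceil(d/\epsilon)^3\rceil$ and $m=\lfloor d/(RP)^2\rfloor-1$, and pad the vectors with zeros to dimension $d$. Put $\Lambda=P^3$. For large $C$ and small $\epsilon$, the assumption on $d$ gives $d\ge\ell^{C/2}$. Hence

$$m\ge\ell^2,\qquad d/\Lambda\le m/\ell^3,\qquad\Lambda^3\le\log^C(d/\epsilon).\tag{9}$$

The pool $S$ contains $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ copies of each $x_i$. For $n=N$ its points are distinct. Write $\mathrm{dist}$ for the fraction of $x_0,\dots,x_{N-1}$ on which two classifiers differ. This is at most twice the corresponding fraction of $S$.

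We first show that a short list of guesses cannot predict the effect of a fresh perturbation.

**Lemma B.4.** *Let $w=sg+\sigma g'$, where $g,g'$ are standard Gaussian, $s\in[1,2]$ and $\sigma\in[\epsilon,1]$. Let $\mathcal L$ be a random list of at most $e^{2m/\ell}$ classifiers such that $(\mathcal L,g)$ is independent of $g'$. With probability $1-o(1)$, every $\hat f\in\mathcal L$ has $\mathrm{dist}(\hat f,h_w)=\Omega(\sigma)$.*

*Proof.* Group the indices by their residue modulo $m$. Write $w\cdot x_i=\beta_i+\sigma G_i/\sqrt2$, where $\beta_i$ collects the contributions of $g$ and of the $e_*$-coordinates of $g'$. The $G_i$ are standard normal, and different groups use disjoint coordinates of $g'$.

Call $i$ *uncertain* if $|\beta_i|\le\sigma$. The $\beta_i$ are centered and jointly Gaussian, with a common variance in $[1,5]$ and correlations $O(\mu)$. So each index is uncertain with probability $p=\Theta(\sigma)$, and each pair is uncertain with probability $(1+O(\mu))p^2$. Since $\sigma N/m\to\infty$, Chebyshev's inequality shows that each group has $\Omega(\sigma N/m)$ uncertain indices with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the groups do.

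Condition on $\mathcal L$, on $g$, and on the $e_*$-coordinates of $g'$, and suppose this event holds. Fix $\hat f\in\mathcal L$. It errs on each uncertain index with probability at least $\Pr[G_i>\sqrt2]>1/15$. So in each group, with probability at least $1/30$, it errs on at least $1/30$ of the uncertain indices. These events are independent across groups. By the Chernoff bound, $\mathrm{dist}(\hat f,h_w)=\Omega(\sigma)$ except with probability $e^{-\Omega(m)}$. A union bound over $\mathcal L$ finishes the proof. □

*Proof of Theorem 1.4.* By (9), it suffices to rule out a successful learner with

$$q\le(d/\sqrt\epsilon)^{1/r}/\Lambda^3.\tag{10}$$

Since $q\ge1$, this inequality forces $r\le\ell$. Extend the learner arbitrarily to inconsistent sequences of answers.

**Removing the noise.** For fixed coins, the learner has at most $2^{rq}$ possible outputs. Fix also the target $h_w$. By Hoeffding's inequality, all these outputs satisfy

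$$\mathrm{err}(\hat f)\ge\eta+(1-2\eta)\,\mathrm{dist}(\hat f,h_w)/2-\epsilon,$$

except with probability $2^{rq}e^{-2\epsilon^2n}=o(1)$ over the noise.

Once the set of flipped positions is fixed, a TSQ on the noisy labels is a TSQ on the clean labels. This set is independent of the target, so we may regard it as part of the learner's coins. We obtain a noiseless $(r,q)$-learner that, for every $w$, achieves $\mathrm{dist}(\hat f,h_w)=O_\eta(\epsilon)$ with probability at least $2/3-o(1)$. We now give a distribution of $w$ under which every fixing of the coins achieves this with probability only $o(1)$.

**Small batches.** Suppose $q\le d/\Lambda$. Then there are at most $2^{rq}\le e^{2m/\ell}$ possible outputs. Lemma B.4 with $s=\sigma=1$ shows that the distance is $\Omega(1)$ with probability $1-o(1)$, a contradiction. From now on assume $q>d/\Lambda$.

**The target.** Put

$$\lambda_t=(\Lambda^2q)^{-2}\quad(1\le t<r),\qquad\lambda_r=d^2(\Lambda^2q)^{-2}.$$

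Let $\sigma_0=1$ and $\sigma_t=\lambda_1\cdots\lambda_t$. Every $\lambda_t$ is at most $\Lambda^{-2}$. By (10),

$$\sigma_r=d^2(\Lambda^2q)^{-2r}\ge\Lambda^{2r}\epsilon,$$

so every $\lambda_t$ is also at least $1/N$. Draw $w=\sum_{t=0}^r\sigma_tg_t$ with independent standard Gaussian vectors $g_t$.

**A simulated run.** Run the learner, answering each query of round $t$ with its more likely answer given $g_0,\dots,g_{t-1}$, and breaking ties in a fixed way. By induction, the queries of round $t$ in this run depend only on $g_0,\dots,g_{t-2}$.

Condition on $g_0,\dots,g_{t-2}$ and fix one of these queries. Let $w'$ be obtained from $w$ by resampling $g_t,\dots,g_r$. Since $\min\{p,1-p\}\le2p(1-p)$, the probability that the simulated answer is wrong for $w$ is at most the probability that $w$ and $w'$ give different answers.

After subtracting $\sum_{j\le t-2}\sigma_jg_j$ and rescaling, $w$ and $w'$ are standard Gaussian vectors with correlation

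$$\cos\psi=\frac{\sigma_{t-1}^2}{\sum_{j\ge t-1}\sigma_j^2}\in\Big[\frac1{1+2\lambda_t^2},\frac1{1+\lambda_t^2}\Big].$$

Thus $\lambda_t\le\psi\le3\lambda_t$. The subtracted vector only determines the biases $\theta_i$ in (1). By Theorem 3.2, the simulated answer is wrong with probability at most $P^2\sqrt{3\lambda_t}\le\Lambda\sqrt{\lambda_t}$.

**Comparing the runs.** The expected number of wrong answers before round $r$ is at most $r/\Lambda=o(1)$. In round $r$ it is at most $d/\Lambda\le m/\ell^3$. So with probability $1-o(1)$, the real and simulated runs ask the same queries, and their answers differ only in round $r$, in at most $m/\ell^2$ places.

In that event, the real output belongs to a list of at most $(q+1)^{m/\ell^2}\le e^{2m/\ell}$ classifiers that is determined by $g_0,\dots,g_{r-1}$. Apply Lemma B.4 with $sg=\sum_{t<r}\sigma_tg_t$, $\sigma=\sigma_r$ and $g'=g_r$. With probability $1-o(1)$,

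$$\mathrm{dist}(\hat f,h_w)=\Omega(\sigma_r)=\Omega(\Lambda^2\epsilon).$$

For small $\epsilon$ this exceeds $O_\eta(\epsilon)$, a contradiction. □
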